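# Selecting Graphs with Hyper Dirichlet Mixtures: A Sharp Threshold for the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hyper Dirichlet mixture is an infinite mixture of Gaussian distributions, each of which is Markov on a given decomposable graph. Heinz (2008) proposed hyper Dirichlet processes as a non-parametric tool for covariance selection. The mixture on any one graph can approximate every density, so it is not clear that the data can choose among graphs. We show that the answer depends on the precision $\nu$ of the process. If $\nu\le 2$, graph selection is consistent at every finite Gaussian mixture, in every dimension and for every regular base law. For each $\nu>2$ it can fail, even for Gaussian data. With the hyper inverse Wishart base it can fail in three dimensions for each $\nu>3$, and exactly one value of the shape parameter protects Gaussian data at all precisions. Giving the stick-breaking weights any positive Pitman–Yor discount removes the threshold. Finally, at every precision, the graph is recovered from almost every infinite mixture drawn from the hyper Dirichlet prior.

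## Contents

1. Introduction
2. Notation and Setting
3. The Marginal Likelihood
4. Selecting the Graph
5. Applications

## 1. Introduction

Covariance selection is the problem of finding the conditional independence graph of a Gaussian vector. In the Bayesian treatment of Dawid and Lauritzen (1993), one law on the saturated model supplies a prior for each clique. These priors are combined into a hyper Markov law on each decomposable graph, and graphs are compared by their marginal likelihoods. For Gaussian data this procedure finds the true graph, or a minimal triangulation of it (Fitch et al., 2014; Niu et al., 2021).

Heinz (2008) extended the construction to Dirichlet processes in order to relax the Gaussian assumption; see also Asci et al. (2006). He suggested mixing graphical Gaussians with a *hyper Dirichlet process*, and noted that other stick-breaking weights are also hyper Markov. Heinz (2010) developed these processes for model selection. Rodríguez et al. (2011) studied related mixtures in which each cluster has its own graph.

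The parametric argument for consistency does not apply to these models. There, a graph that is too small cannot fit the data, and a graph that is too large pays for extra parameters. Here even the empty graph can approximate any density, and every graph has infinitely many parameters. In this paper we determine when the procedure works.

1. If $\nu\le2$, the hyper Dirichlet mixture selects the graph consistently at every finite Gaussian mixture (Theorem 10).
2. The constant 2 is sharp. For each $\nu>2$ there are a base law and a Gaussian distribution for which the posterior probability of the true graph tends to zero (Theorem 11).
3. The conjugate base can fail for each $\nu>3$. It is consistent at all Gaussians, for all precisions and scale matrices, if and only if its shape parameter is $\delta=2$ (Theorem 12).
4. With any positive Pitman–Yor discount, selection is consistent at every finite Gaussian mixture for every $\nu$ (Theorem 10).
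5. Hyper Dirichlet mixtures on different graphs are mutually singular, so selection is consistent at almost every draw from the prior (Theorem 13).

The threshold arises as follows. To fit a finite mixture, the process must make all its remaining atoms too light to be detected. A wide Gaussian component is easier to detect than a narrow one, so it costs more to hide. Deleting an edge can widen the components drawn from the base measure. When $\nu$ is large, this cost outweighs the saving of a parameter.

To make this precise we need the exact polynomial order of the marginal likelihood. The closest earlier work is by Hairault et al. (2022). They bound the marginal likelihood of a strongly identifiable Dirichlet process mixture from above, well enough to compare it with a finite mixture. Ascolani (2026) shows that the posterior retains logarithmically many extra clusters, and Rousseau and Mengersen (2011) treat overfitted finite mixtures. Comparing two infinite mixtures requires matching bounds, with unbounded means and covariances, and we prove these below. The detection exponent for a single wide component is known from sparse signal detection (Cai et al., 2011). Passing from prior mass to marginal likelihood follows the methods of Ghosal et al. (2000) and Walker (2004).

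Section 2 defines the models. Section 3 computes the marginal likelihood, and Section 4 proves the results on graph selection. Section 5 discusses their use and their limits.

## 2. Notation and Setting

Let $\mathcal G$ be a decomposable graph, not necessarily connected, with vertices $\mathbf V=\{1,\dots,p\}$ and edges $\mathbf E$. Loops are not counted. We write $\phi_z$ for the Gaussian density with parameter $z=(\mu,\Sigma)$, and set
$$K=\Sigma^{-1},\qquad z_{\mathbf C}=(\mu_{\mathbf C},\Sigma_{\mathbf C}),\qquad R(z)=\max\{2,|\mu|,\|\Sigma\|,\|K\|\}.$$
Let $P_{\mathcal G}$ be the cone of positive definite matrices with zeros at the missing edges, and let $\mathcal Z_{\mathcal G}=\{z:K\in P_{\mathcal G}\}$. The *free coordinates* of $z$ are $\mu$ and the entries of $\Sigma$ on the diagonal and the edges. They identify $\mathcal Z_{\mathcal G}$ with an open subset of $\mathbb R^d$, where $d=d_{\mathcal G}=2p+|\mathbf E|$. The remaining entries are determined by
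$$K=\sum_{\mathbf C}[\Sigma_{\mathbf C}^{-1}]-\sum_{\mathbf S}[\Sigma_{\mathbf S}^{-1}].\tag{1}$$
The sums run over the cliques and separators of a perfect ordering, and the brackets denote padding with zeros (Lauritzen, 1996, Chapter 5).

**Definition 1** REGULAR BASE LAW. *A law $H$ for the unrestricted parameter $z$ is regular if each marginal $z_{\mathbf C}$ has a bounded, continuous, strictly positive density $\pi_{\mathbf C}$, and $\int R^a\,dH<\infty$ for some $a>0$. The base measure $H_{\mathcal G}$ is the law on $\mathcal Z_{\mathcal G}$ with density $\prod_{\mathbf C}\pi_{\mathbf C}/\prod_{\mathbf S}\pi_{\mathbf S}$ in the free coordinates.*

This is the hyper Markov combination of Dawid and Lauritzen (1993). It agrees with $H$ on complete sets. If $(\mathbf A,\mathbf S,\mathbf B)$ partitions $\mathbf V$, and $\mathbf S$ is complete and separates $\mathbf A$ from $\mathbf B$, then under $H_{\mathcal G}$
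$$z_{\mathbf A\cup\mathbf S}\sim H_{\mathcal G_{\mathbf A\cup\mathbf S}},\qquad z_{\mathbf A\cup\mathbf S}\perp\!\!\!\perp z_{\mathbf B\cup\mathbf S}\mid z_{\mathbf S}.\tag{2}$$

**Example 1** *In the conjugate law $\mathrm{NIW}(\mu_0,\kappa,\delta,D)$, the matrix $K$ is Wishart with $\delta+p-1$ degrees of freedom and scale $D^{-1}$, and $\mu\mid\Sigma\sim N(\mu_0,\Sigma/\kappa)$. Here $\kappa,\delta>0$ and $D$ is positive definite. Its marginals have the same form, with the same $\kappa$ and $\delta$. This law is regular, as is any finite mixture of such laws. Under $H_{\mathcal G}$ the matrix $\Sigma$ is hyper inverse Wishart, and $K$ has density proportional to $|K|^{(\delta-2)/2}e^{-\operatorname{tr}(DK)/2}$ on $P_{\mathcal G}$ (Roverato, 2000).*

From now on $H$ is regular. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2** *There is $a>0$ such that $H_{\mathcal G}(R>T)\le CT^{-a}$. If $z,z'$ are independent draws from $H_{\mathcal G}$, and $g$ is a nonzero rational function of their free coordinates, then $\mathbb P(|g|\le t)\le Ct^c$.*

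PROOF: The first claim follows from $\|\Sigma\|\le\operatorname{tr}\Sigma$, from (1), and from the moment condition on the clique marginals.

For the second, restrict to $R(z),R(z')\le T$. The probability that some separator density is then below $\eta<1$ is at most $C\eta T^d$. Off that event, the joint density is at most $C\eta^{-2p}$. The inequality $|g|\le t$ bounds the numerator of $g$ by $CT^Ct$. By the sublevel estimate for a nonzero polynomial (Carbery and Wright, 2001), this occurs on a set of Lebesgue measure at most $CT^Ct^c$. Thus
$$\mathbb P(|g|\le t)\le C(T^{-a}+\eta T^d+\eta^{-2p}T^Ct^c).$$
Take $\eta=T^{-d-1}$ and let $T$ be a small power of $1/t$. □

**Definition 3** HYPER DIRICHLET AND HYPER PITMAN–YOR MIXTURES. *Fix a precision $\nu>0$ and a discount $0\le\sigma<1$. Let $\theta$ be the stick-breaking measure with iid atoms from $H_{\mathcal G}$ and independent $\mathrm{Beta}(1-\sigma,\nu+i\sigma)$ breaks, $i\ge1$. We write $\Pi_{\mathcal G}$ for the law of $f_\theta=\int\phi_z\,\theta(dz)$. It is a hyper Dirichlet mixture if $\sigma=0$, and a hyper Pitman–Yor mixture if $\sigma>0$.*

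### 2.1. Graph Selection

We use the same $H$, $\nu$ and $\sigma$ for all decomposable graphs, and give each graph a fixed positive prior probability. Except in Section 4.3, the data $X_1,\dots,X_n$ are iid from
$$f_0=\sum_{j=1}^k w_j^0\phi_{z_j^0},$$
with positive weights and distinct components. This representation is unique (Yakowitz and Spragins, 1968). The *true graph* $\mathcal G_0$ joins $u$ and $v$ when $(K_j^0)_{uv}\ne0$ for some $j$. For $k=1$ it is the conditional independence graph of the data. In general it describes conditional independence within the latent classes.

The posterior probability of $\mathcal G$ is proportional to its prior probability times
$$L_n(\mathcal G)=\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,\Pi_{\mathcal G}(df).$$

**Definition 4** CONSISTENCY. *Graph selection is consistent at $f_0$ if the posterior probability of the set of minimal decomposable graphs containing $\mathcal G_0$ tends to one in probability.*

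When $\mathcal G_0$ is decomposable, this set is $\{\mathcal G_0\}$.

## 3. The Marginal Likelihood

Define
$$q_0(y)=\min_j y^\top K_j^0y,\qquad \rho(z)=\min_{y\ne0}\frac{y^\top Ky}{q_0(y)},\qquad \tau_{\mathcal G}=\int\min\{\rho(z),\tfrac12\}\,H_{\mathcal G}(dz).\tag{3}$$
The function $\rho$ is continuous and positive. It is small when $\phi_z$ is much wider than $f_0$ in some direction. For $k=1$, its reciprocal is the largest eigenvalue of $\Sigma K^0$. Since $H_{\mathcal G}$ has full support, $H_{\mathcal G}(\rho<\epsilon)>0$ for every $\epsilon>0$. In particular, $0<\tau_{\mathcal G}<1/2$.

**Theorem 5** ORDER OF THE MARGINAL LIKELIHOOD. *In probability, $\log L_n(\mathcal G)/\log n\to-\lambda_{\mathcal G}$. Here $\lambda_{\mathcal G}=\infty$ if $\mathcal G\not\supseteq\mathcal G_0$, and otherwise*
$$\lambda_{\mathcal G}=\frac{k(d_{\mathcal G}+1)-1}{2}+\begin{cases}\nu(1-\tau_{\mathcal G}),&\sigma=0,\\ \nu+k\sigma,&\sigma>0.\end{cases}\tag{4}$$

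The first term is the usual penalty for the dimension of a finite mixture. The second is the cost of hiding the other atoms. The rest of this section proves the theorem for a fixed $\mathcal G$. We call a quantity *negligible* if it is $O(t^A)$ for every $A$ as $t\to0$, or $O(n^{-A})$ for every $A$ as $n\to\infty$.

### 3.1. The Prior as a Poisson Process

Let $U=\nu$ if $\sigma=0$. If $\sigma>0$, let $U$ be $\sigma/\Gamma(1-\sigma)$ times a $\mathrm{Gamma}(\nu/\sigma,1)$ variable. Given $U$, let $\{(w_i,z_i)\}$ be a Poisson process with intensity
$$U\,w^{-1-\sigma}e^{-w}\,dw\,H_{\mathcal G}(dz).$$
Set $W=\sum w_i$ and $F=\sum w_i\phi_{z_i}$. Then $F/W\sim\Pi_{\mathcal G}$, and $W$ is $\mathrm{Gamma}(\nu,1)$ and independent of $F/W$ (Ferguson, 1973; Pitman and Yor, 1997, Proposition 21).

For $0<w_*\le1$, let $Y=\sum\min\{w_i/w_*,1\}$. The exponential formula for Poisson processes and Markov's inequality give
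$$\mathbb P(Y>y\mid U)\le\exp\{-y+CUw_*^{-\sigma}\log(e/w_*)\}.\tag{5}$$
When $Y\le y$, at most $y$ weights exceed $w_*$, and the others sum to at most $yw_*$.

We measure the size of a signed function by
$$\Psi(g)=\int\frac{g^2}{f_0+|g|}=\int f_0\,\psi(|g|/f_0),\qquad\psi(x)=\frac{x^2}{1+x}.$$
The function $\psi$ is increasing and convex, and $\sqrt\psi$ is subadditive. Hence $\sqrt\Psi$ is subadditive, and for $a\ge0$ and $1\le\alpha\le2$,
$$\min(a,a^2)\Psi(g)\le\Psi(ag)\le\max(a,a^2)\Psi(g),\tag{6}$$
$$\psi(\|g\|_1)\le\Psi(g)\le\int|g|^\alpha f_0^{1-\alpha}.\tag{7}$$
For a density $f$, let $h^2(f)=1-\int\sqrt{ff_0}$ be the squared Hellinger distance to $f_0$. A pointwise comparison with $\frac12(\sqrt f-\sqrt{f_0})^2$ gives $h^2(f)\le\Psi(f-f_0)\le8h^2(f)$.

Let $B_t$ be the event $\{\Psi(F-f_0)\le t\}$. By (7), it implies $|W-1|\le\|F-f_0\|_1\le\sqrt{2t}$ when $t\le1/2$. Write $F-f_0=W(F/W-f_0)+(W-1)f_0$. For small $t$ this yields
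$$B_{ct}\subseteq\{h^2(F/W)\le t,\ |W-1|\le\sqrt t\}\subseteq B_{Ct}.\tag{8}$$

### 3.2. Visible Atoms

For $0<s\le1/2$, let $\omega_s(z)$ be the weight $w$ at which $\Psi(w\phi_z)=s$. An atom $(w,z)$ is *visible at level $s$* if $w\ge\omega_s(z)$. By (7), $s\le\omega_s(z)\le\sqrt{2s}$. Put $\beta(z)=1-\min\{\rho(z),1/2\}$. We claim that for each fixed $z$,
$$\omega_s(z)\le s^{\beta(z)-o(1)}\qquad(s\to0).\tag{9}$$

Only the case $\rho=\rho(z)<1/2$ needs an argument. Choose $y$ with $q_0(y)=1$ and $y^\top Ky=\rho$, and fix $0<r<1$. We have $\log f_0(x)=-q_0(x)/2+O(1+|x|)$. On the unit ball centered at $\sqrt{2r\log(1/s)}\,y$, both $f_0$ and $s^{r(1-\rho)}\phi_z$ therefore equal $s^{r+o(1)}$. Thus $\Psi(s^{r(1-\rho)}\phi_z)\ge s^{r+o(1)}>s$. Letting $r\to1$ proves (9).

Given $U$, the number of visible atoms is Poisson with mean $U\Lambda(s)$, where
$$\Lambda(s)=\int\Lambda(s,z)\,H_{\mathcal G}(dz),\qquad\Lambda(s,z)=\int_{\omega_s(z)}^\infty w^{-1-\sigma}e^{-w}\,dw.$$
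By (9) and Fatou's lemma,
$$\Lambda(s)\ge\begin{cases}(1-\tau_{\mathcal G}-o(1))\log(1/s),&\sigma=0,\\ s^{-\sigma+o(1)},&\sigma>0.\end{cases}\tag{10}$$
The first line involves the mean of $\beta$, which depends on the graph. The second involves its essential supremum, which is 1 for every graph. Since $\omega_s\ge s$, in both cases
$$\sup_z\Lambda(s,z)/\Lambda(s)\le s^{-o(1)}.\tag{11}$$

Many visible atoms might combine to imitate $f_0$. We show that this is very unlikely. The first step is that well separated Gaussians cannot cancel one another, even far out in the tails.

**Lemma 6** NO CANCELLATION. *For each $m$ there is $C_m>0$ such that the following holds for all large $T$. Suppose $z_1,\dots,z_m$ satisfy $R(z_j)\le T$ and $|(K_i)_{11}-(K_j)_{11}|\ge1/T$ for $i\ne j$. Then for all real $a_1,\dots,a_m$ and each $i$,*
$$\Psi(a_i\phi_{z_i})\le T^{C_m}\,\Psi\Big(\sum_ja_j\phi_{z_j}\Big)+|a_i|e^{-T}.$$

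PROOF: Each $\phi_{z_i}$ has mass at most $e^{-T}$ outside the cube $[-T^2,T^2]^p$. This accounts for the last term. Cut the cube into segments parallel to the first axis, of a common length $\ell\in[T^{-4},2T^{-4}]$. On the cube, the gradients of $\log f_0$ and $\log\phi_{z_j}$ are $O(T^3)$. So each of these densities varies by at most a factor of 2 along a segment.

Fix a segment $J$, parametrized by the first coordinate. Let $g_j$ be the restriction of $a_j\phi_{z_j}$ to $J$. Put $g=\sum g_j$ and $A=\max_j\sup_J|g_j|$. The derivatives have the form $g_j^{(r)}=P_{rj}g_j$, where $P_{rj}$ is a polynomial of degree $r$ with leading coefficient $(-(K_j)_{11})^r$. For $r\le m$ we have $|P_{rj}|\le T^C$ on $J$.

The determinant $\Delta=\det(P_{rj})_{0\le r<m,\,1\le j\le m}$ is a polynomial of degree $e=m(m-1)/2$. Its leading coefficient is a Vandermonde determinant of modulus at least $T^{-e}$. By Chebyshev's bound for monic polynomials, $|\Delta(x_*)|\ge T^{-e}(\ell/4)^e$ at some $x_*\in J$. Cramer's rule then gives
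$$\max_{r<m}|g^{(r)}(x_*)|\ge T^{-C}A.$$

Take a subsegment of length $\eta\le\ell/2$ with endpoint $x_*$. Expand $g$ at $x_*$ to degree $m-1$. By equivalence of norms on polynomials, the mean modulus of the Taylor polynomial on the subsegment is at least $c\eta^{m-1}T^{-C}A$. The remainder is at most $\eta^mT^CA$. Choosing $\eta$ to be a sufficiently high power of $1/T$, we find that the mean of $|g|$ over $J$ is at least $T^{-C'}A$.

With $f_*=\sup_Jf_0$, Jensen's inequality gives
$$\int_J\frac{g^2}{f_0+|g|}\ge\ell\,T^{-2C'}\frac{A^2}{f_*+A}\ge\frac{T^{-2C'}}2\int_J\frac{g_i^2}{f_0+|g_i|}.$$
Sum over segments and integrate over the other coordinates. □

**Lemma 7** FEW VISIBLE ATOMS. *Fix $0<\epsilon<1$, and let $N$ be the number of atoms visible at level $s=t^{1-\epsilon}$. For each $A>0$ there is $M$ such that $\mathbb P(B_t,\ N\ge M)\le t^A$ for all small $t$.*

PROOF: Condition on $U$, on $N$, and on the invisible atoms. The visible atoms, in random order, are iid from the normalized intensity. By (11), each location has density at most $t^{-o(1)}$ with respect to $H_{\mathcal G}$. Also, $\Lambda(s,z)\ge c\,\omega_s(z)^{-\sigma}$. Hence, given its location $z$, a visible weight has density at most $C/\omega_s(z)$.

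Choose $m>4(A+1)/\epsilon$ and put $T=t^{-\epsilon/(4C_m)}$. Divide the first $M$ visible atoms into $M/m$ groups of size $m$. Call a group *good* if its locations satisfy the hypotheses of Lemma 6. By Lemma 2, each group fails to be good with probability at most $t^{-o(1)}T^{-c}$, independently of the others. For a large enough multiple $M$ of $m$, the probability that no group is good is at most $t^{A+1}$.

Otherwise, condition on all locations and on all weights outside the first good group. Suppose two weight vectors $w,w'$ for this group both produce $B_t$. Their entries are at most 2, and $\Psi(\sum(w_j-w_j')\phi_{z_j})\le4t$. By Lemma 6,
$$\Psi((w_i-w_i')\phi_{z_i})\le4t^{1-\epsilon/4}+2e^{-T}\le t^{\epsilon/2}s.$$
Then (6) gives $|w_i-w_i'|\le t^{\epsilon/4}\omega_s(z_i)$ for each $i$. The conditional probability of $B_t$ is therefore at most $(Ct^{\epsilon/4})^m\le t^{A+1}$. □

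### 3.3. Prior Mass near a Finite Mixture

**Theorem 8** *As $t\to0$, $\log\Pi_{\mathcal G}(h^2\le t)/\log t\to\lambda_{\mathcal G}$.*

PROOF: By (8) and the independence of $W$ and $F/W$, it suffices to show that $\log\mathbb P(B_t)/\log t\to\lambda_{\mathcal G}+1/2$.

*Upper bound on $\mathbb P(B_t)$.* Fix $\epsilon$ and $A$, and take $s$, $N$ and $M$ from Lemma 7. The event $U>\log^2(1/t)$ has negligible probability. Apply (5) with $w_*=\sqrt{2s}$ and $y=w_*^{-(1+\sigma)/2}$. Outside an event of negligible probability, the invisible atoms have total weight at most $w_*^{(1-\sigma)/2}$. Let $B_t'$ be the event that this bound, $B_t$, and $N<M$ all hold. On $B_t'$, the visible atoms form a combination of fewer than $M$ Gaussians whose $L^1$ distance from $f_0$ tends uniformly to zero.

For small $t$, such a combination has an atom of weight at least $w_j^0/(2M)$ in any prescribed neighborhood of $z_j^0$. To see this, take a sequence of such combinations converging to $f_0$, and pass to a subsequence on which the weights converge. A component with positive limiting weight is tight and uniformly integrable, so its parameters stay in a compact set. A further subsequence gives a finite mixture representation of $f_0$, and uniqueness of that representation proves the claim.

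If $\mathcal G\not\supseteq\mathcal G_0$, some $z_j^0$ has a neighborhood disjoint from $\mathcal Z_{\mathcal G}$. Then $B_t'$ is empty for small $t$. Since $A$ was arbitrary, $\mathbb P(B_t)$ is negligible.

Now let $\mathcal G\supseteq\mathcal G_0$. Choose disjoint closed balls $O_j\subset\mathcal Z_{\mathcal G}$ centered at the $z_j^0$, and put $\mathcal D_j=[w_j^0/(2M),2]\times O_j$. On $B_t'$ each $\mathcal D_j$ contains an atom. The map
$$\Phi:\prod_j\mathcal D_j\to L^1,\qquad(w_j,z_j)_{j\le k}\mapsto\sum_jw_j\phi_{z_j},$$
is smooth and injective. Its derivative is also injective. Indeed, a directional derivative is $\sum_jP_j\phi_{z_j}$, where the polynomial $P_j$ vanishes only if the $j$th part of the direction does, and distinct Gaussian densities are linearly independent over the polynomials. By compactness, $\Phi$ has a Lipschitz inverse.

Thus, whatever the other atoms are, the $k$-tuples in $\prod\mathcal D_j$ that produce $B_t$ form a set of diameter at most $C\sqrt t$ in $\mathbb R^{k(d+1)}$. The intensity on $\mathcal D_j$ has density at most $CU$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives
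$$\mathbb P(B_t')\le Ct^{k(d+1)/2}\,\mathbb E\big[U^k\,\mathbb P(N<M\mid U)\big]\le Ct^{k(d+1)/2}\,\mathbb E\big[U^ke^{-(1-\epsilon)U\Lambda(s)}\big].$$
If $\sigma=0$, (10) bounds the last expectation by $t^{(1-\epsilon)^2\nu(1-\tau_{\mathcal G})-o(1)}$. If $\sigma>0$, the density of $U$ is at most $Cu^{\nu/\sigma-1}$, so the expectation is at most
$$C\Lambda(s)^{-k-\nu/\sigma}\le t^{(1-\epsilon)(\nu+k\sigma)-o(1)}.$$
Take $A$ large and let $\epsilon\to0$.

*Lower bound on $\mathbb P(B_t)$.* We may assume $\mathcal G\supseteq\mathcal G_0$. Put a box of side $\sqrt t$ around each $(w_j^0,z_j^0)$. Given $U\le C$, each box contains exactly one atom with joint probability at least $cU^kt^{k(d+1)/2}$. These atoms satisfy $\Psi(\sum w_j\phi_{z_j}-f_0)\le Ct$. This follows from (7) with $\alpha=2$, since $f_0\ge w_j^0\phi_{z_j^0}$ and the $\chi^2$ divergence between Gaussians is locally quadratic.

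Given $U$, the atoms outside the boxes are independent of those inside, and their contribution is at most $F$. It therefore remains to bound the probability of $\Psi(F)\le Ct$ from below.

If $\sigma>0$, restrict to $t^\sigma\le U\le2t^\sigma$, which has probability at least $ct^\nu$. Then no weight exceeds $t$ with probability at least $e^{-2/\sigma}$. Independently, the weights below $t$ have expected sum at most $2t/(1-\sigma)$. So $\Psi(F)\le W\le Ct$ with probability at least $c$. Altogether, $\mathbb P(B_{Ct})\ge ct^{k(d+1)/2+\nu+k\sigma}$.

If $\sigma=0$, fix $\epsilon>0$ and a compact set of $H_{\mathcal G}$-measure at least $1-\epsilon$. Split it into finitely many Borel cells $A_i$ on which $\beta$ varies by at most $\epsilon$, and set $\beta_i=\min\{1,\epsilon+\sup_{A_i}\beta\}$. Let $A_0$ be the complement of the compact set, with $\beta_0=1$.

For $\alpha=1/\beta_i$, the integral $\int\phi_z^\alpha f_0^{1-\alpha}$ is bounded over $z\in A_i$. This is trivial if $\alpha=1$. Otherwise $\alpha\rho(z)-(\alpha-1)\ge\epsilon$, so the integrand is at most $\exp\{-\epsilon q_0(x)/2+C(1+|x|)\}$.

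Let $W_i$ be the total weight in $A_i$. By (7) and Minkowski's inequality, the part of $F$ coming from $A_i$ has $\Psi\le CW_i^{1/\beta_i}$. The $W_i$ are independent gamma variables with shapes $\nu H_{\mathcal G}(A_i)$. Hence
$$\mathbb P(\Psi(F)\le Ct)\ge\prod_i\mathbb P(W_i\le t^{\beta_i})\ge c\,t^{\nu(1-\tau_{\mathcal G}+3\epsilon)}.$$
Letting $\epsilon\to0$ completes the proof. □

### 3.4. From Prior Mass to Marginal Likelihood

PROOF OF THEOREM 5: For a set $\mathcal B$ of densities, let $L_n[\mathcal B]$ be the integral defining $L_n(\mathcal G)$, restricted to $\mathcal B$. Its expectation is $\Pi_{\mathcal G}(\mathcal B)$.

For the lower bound, assume $\lambda_{\mathcal G}<\infty$ and take $\mathcal B=\{h^2\le n^{-1-\epsilon}\}$. The $n$-fold products of densities in $\mathcal B$ are uniformly within $o(1)$ of that of $f_0$ in $L^1$. So $L_n[\mathcal B]/\Pi_{\mathcal G}(\mathcal B)\to1$ in probability. Apply Theorem 8 and let $\epsilon\to0$.

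For the upper bound, fix a small $\eta>0$. Put $b=3\eta/(1-\sigma)$ and $t_j=n^{-j\eta}$. Let $J$ be the largest integer with $nt_J\ge n^{b+\eta}$, so that $t_J\le n^{-1+b+2\eta}$. By Markov's inequality,
$$L_n[h^2\le t_J]=O_P\big(\Pi_{\mathcal G}(h^2\le n^{-1+b+2\eta})\big).\tag{12}$$
We show that each shell $\mathcal S_j=\{t_{j+1}<h^2\le t_j\}$, $0\le j<J$, contributes $O_P(n^{-A})$ for every $A$. The result then follows from (12) and Theorem 8 as $\eta\to0$.

Let $\mathcal F_j$ consist of the densities within $L^1$ distance $4t_jn^{-3\eta/2}$ of a mixture of at most $n^b$ Gaussians, all with $R\le e^{\log^2n}$. We claim that $\Pi_{\mathcal G}(\mathcal S_j\setminus\mathcal F_j)$ is negligible. By independence we may intersect with $|W-1|\le1/n$, at the cost of a factor $Cn$.

First, we may assume $U\le t_j^\sigma n^\eta$. If $\sigma=0$ or $j=0$, this fails with negligible probability. In the remaining cases, (8) places us in $B_{Ct_j}$, and we use Lemma 7 with $\epsilon=\eta/2$. If $U>t_j^\sigma n^\eta$, then (10) shows that $N$ has conditional mean at least $n^{\eta/3}$, so $N<M$ has negligible probability for each fixed $M$. The event $B_{Ct_j}\cap\{N\ge M\}$ has probability $O(n^{-\eta A})$, where $A$ can be made arbitrarily large.

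Next apply (5) with $w_*=t_jn^{-b}$ and $y=n^{b-3\eta/2}$. Here $Uw_*^{-\sigma}\le n^{b-2\eta}$. Except with negligible probability, all but the $\lfloor n^b\rfloor$ largest weights sum to at most $t_jn^{-3\eta/2}$. Locations are independent of weights. By Lemma 2, those of the largest weights satisfy the bound on $R$, again except with negligible probability. This proves the claim.

On $\{R\le T\}$ the map $z\mapsto\phi_z$ is $T^C$-Lipschitz into $L^1$. Discretizing weights and parameters therefore covers $\mathcal F_j$ by $\exp(Cn^b\log^2n)$ closed $L^1$ balls of radius $o(t_{j+1})$. If such a ball $\mathcal B$ meets $\mathcal S_j$, then every density in it has $h^2\ge t_{j+1}/4$.

Since $\mathcal B$ is convex, $L_{i+1}[\mathcal B]/L_i[\mathcal B]=f(X_{i+1})/f_0(X_{i+1})$ for some $f\in\mathcal B$ determined by the first $i$ observations. Taking conditional expectations of square roots, as in Walker (2004), gives $\mathbb E\sqrt{L_n[\mathcal B]}\le e^{-nt_{j+1}/4}$. Thus
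$$\mathbb E\sqrt{L_n[\mathcal S_j\cap\mathcal F_j]}\le\exp\{Cn^b\log^2n-n^{b+\eta}/4\},$$
which is negligible. □

## 4. Selecting the Graph

By Theorem 5, the posterior concentrates on the graphs that minimize $\lambda_{\mathcal G}$. These always contain $\mathcal G_0$, so the only possible error is to include extra edges. Suppose $\sigma=0$, and let $\mathcal G_0\subseteq\mathcal G'\subset\mathcal G$, where $\mathcal G'$ and $\mathcal G$ are decomposable and differ by one edge. Then
$$\lambda_{\mathcal G}-\lambda_{\mathcal G'}=\frac k2-\nu(\tau_{\mathcal G}-\tau_{\mathcal G'}).\tag{13}$$

### 4.1. The Threshold

The hyper Markov property limits how much $\tau$ can fall when an edge is deleted.

**Theorem 9** DELETING AN EDGE. *If $k=1$ and $\mathcal G',\mathcal G$ are as above, then $\tau_{\mathcal G'}\ge\tau_{\mathcal G}^2$.*

PROOF: Let $\{u,v\}$ be the deleted edge, and let $\mathbf S$ be the set of common neighbors of $u$ and $v$. This set is complete, since otherwise $\mathcal G'$ has a chordless 4-cycle. It separates $u$ from $v$ in $\mathcal G'$, since a shortest path avoiding $\mathbf S$ would close to a chordless cycle of length at least 4 in $\mathcal G$. Let $\mathbf A$ be the component of $u$ in $\mathcal G'$ after removing $\mathbf S$, and let $\mathbf B=\mathbf V\setminus(\mathbf A\cup\mathbf S)$.

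In $\mathcal G$, the complete set $\mathbf S\cup\{u\}$ separates $\mathbf A\setminus\{u\}$ from $\mathbf B$. By (2), $z_{\mathbf A\cup\mathbf S}$ has the same law under $H_{\mathcal G}$ and $H_{\mathcal G'}$. The same is true of $z_{\mathbf B\cup\mathbf S}$.

Draw $z_{\mathbf S}$, and then draw $z^1,z^2$ independently from $H_{\mathcal G}$ given $z_{\mathbf S}$. Let $z'\in\mathcal Z_{\mathcal G'}$ agree with $z^1$ on $\mathbf A\cup\mathbf S$ and with $z^2$ on $\mathbf B\cup\mathbf S$. By (2), $z'\sim H_{\mathcal G'}$.

Since $f_0(x)=f_0(x_{\mathbf A\cup\mathbf S})f_0(x_{\mathbf B}\mid x_{\mathbf S})$, we can write $K^0=M_1+M_2$, where $M_1$ and $M_2$ are positive semidefinite and supported on $\mathbf A\cup\mathbf S$ and $\mathbf B\cup\mathbf S$. Let $r(\Sigma,M)$ be the largest eigenvalue of $\Sigma M$. It is monotone and subadditive in positive semidefinite $M$. It depends on $\Sigma$ only through the submatrix on the support of $M$. Therefore
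$$\frac1{\rho(z')}\le r(\Sigma',M_1)+r(\Sigma',M_2)=r(\Sigma^1,M_1)+r(\Sigma^2,M_2)\le\frac1{\rho(z^1)}+\frac1{\rho(z^2)}.$$
Put $x_i=\min\{\rho(z^i),1/2\}$. Since $x_1+x_2\le1$,
$$\min\{\rho(z'),\tfrac12\}\ge\frac{x_1x_2}{x_1+x_2}\ge x_1x_2.$$
Taking expectations gives $\tau_{\mathcal G'}\ge\mathbb E[\mathbb E(x_1\mid z_{\mathbf S})^2]\ge\tau_{\mathcal G}^2$. □

**Theorem 10** CONSISTENCY. *Let $H$ be regular and let $f_0$ have $k$ components.*

*(i) The hyper Dirichlet mixture selects consistently at $f_0$ if $\nu\le\max\{2,k\}$.*

*(ii) The hyper Pitman–Yor mixture selects consistently at $f_0$ for every $\nu>0$ and $0<\sigma<1$. Its posterior concentrates on the decomposable graphs containing $\mathcal G_0$ that have the fewest edges.*

PROOF: Part (ii) is immediate from (4).

For (i), let $\mathcal G\supseteq\mathcal G_0$ be decomposable but not minimal. Any two nested decomposable graphs are joined by a chain of decomposable graphs that adds one edge at a time (Lauritzen, 1996, Lemma 2.21). So there is a graph $\mathcal G'$ as in (13), and it suffices to show that (13) is positive. If $k\ge2$, use $\tau_{\mathcal G}-\tau_{\mathcal G'}<1/2$. If $k=1$, Theorem 9 and $\tau_{\mathcal G}<1/2$ give
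$$\tau_{\mathcal G}-\tau_{\mathcal G'}\le\tau_{\mathcal G}(1-\tau_{\mathcal G})<\tfrac14.\qquad\square$$

The constant $1/4$ cannot be improved. In the next construction, a false edge lets two cliques share a label. Without that edge their labels are independent, and the components become twice as wide.

**Theorem 11** SHARPNESS. *Let $\sigma=0$ and $\nu>2$. There are a dimension $p$, a regular law $H$, and a Gaussian $f_0$ with a connected decomposable graph $\mathcal G_0$, such that the posterior probability of $\mathcal G_0$ tends to zero in probability.*

PROOF: Choose $m$ with $\nu(1-1/m)>2$. Let $\mathbf V=\{u\}\cup\mathbf S\cup\mathbf B$, where $\mathbf S=\{s_1,\dots,s_m\}$ and $\mathbf B=\{b_1,\dots,b_m\}$. Let $\mathcal G'$ have cliques $\{u\}\cup\mathbf S$ and $\mathbf S\cup\mathbf B$. Let $\mathcal G$ add the edge $\{u,b_1\}$, so that its cliques are $\{u,b_1\}\cup\mathbf S$ and $\mathbf S\cup\mathbf B$.

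Let $\xi_i$ and $e_i$ be independent standard Gaussians. For $1\le j,l\le m$, let $\Sigma^{jl}$ be the covariance of
$$X_{s_i}=\epsilon\xi_i,\qquad X_u=\xi_j+\epsilon e_0,\qquad X_{b_i}=1_{\{i\ne l\}}\xi_i+\epsilon e_i.$$
Let $\mu^l$ equal $l$ at $b_1$ and zero elsewhere. Then $z^{jl}=(\mu^l,\Sigma^{jl})\in\mathcal Z_{\mathcal G'}$. Define
$$H=\frac1m\sum_{j=1}^m\mathrm{NIW}(\mu^j,\delta,\delta,\delta\Sigma^{jj}).$$
As $\delta\to\infty$, the $j$th term converges weakly to a point mass at $z^{jj}$.

Both cliques of $\mathcal G$ contain $b_1$, whose mean identifies $j$ in the limit. So $H_{\mathcal G}$ converges to the uniform law on the $m$ points $z^{jj}$. On the other hand, all terms of $H$ have the same marginal on $\mathbf S$. Expanding the density in Definition 1 expresses $H_{\mathcal G'}$ as the average of $m^2$ Markov combinations. So it converges to the uniform law on the $m^2$ points $z^{jl}$.

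First take $K^0=2I$, so that $\rho=1/(2\|\Sigma\|)$. As $\epsilon\to0$, we have $\|\Sigma^{jj}\|\to1$. For $j\ne l$ we have $\|\Sigma^{jl}\|\to2$, because $X_u$ and $X_{b_j}$ both tend to $\xi_j$. Letting $\delta\to\infty$ and then $\epsilon\to0$ gives
$$\tau_{\mathcal G}-\tau_{\mathcal G'}\to\tfrac14(1-1/m).$$
Fix $\epsilon$ and $\delta$ such that $\nu(\tau_{\mathcal G}-\tau_{\mathcal G'})>1/2$. By bounded convergence, this inequality survives a small change in $K^0$ that makes its graph exactly $\mathcal G'$. Then (13) is negative. □

### 4.2. The Hyper Inverse Wishart Base

The failure also occurs with the conjugate prior.

**Theorem 12** CONJUGATE BASE. *Let $\sigma=0$ and $H=\mathrm{NIW}(\mu_0,\kappa,\delta,D)$.*

*(i) For each $\nu>3$ there are $\delta$, $D$ and a Gaussian $f_0$ whose graph is a path on three vertices, such that the posterior probability of the complete graph tends to one.*

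*(ii) Fix $\delta>0$. Selection is consistent at every Gaussian $f_0$, for all $p$, $D$ and $\nu$, if and only if $\delta=2$.*

PROOF: (i) Let $\mathcal G'$ be the path $1-2-3$ and let $\mathcal G$ be complete. Let $\Sigma^*$ be the covariance of $(\xi_1,\ \epsilon(\xi_1+\xi_2+\epsilon\xi_3),\ \xi_2)$, and set $D=\delta\Sigma^*$. As $\delta\to\infty$, the covariance tends to $\Sigma^*$ under $H_{\mathcal G}$. Under $H_{\mathcal G'}$ it tends to the same matrix with the entry $\Sigma^*_{13}=0$ replaced by
$$\Sigma^*_{12}\Sigma^*_{23}/\Sigma^*_{22}=1/(2+\epsilon^2).$$
As $\epsilon\to0$, the norms of these matrices tend to $1$ and $3/2$. With $K^0=2I$, we get $\tau_{\mathcal G}-\tau_{\mathcal G'}\to\frac12-\frac13=\frac16$. Perturb $K^0$ as in Theorem 11 and apply (13).

(ii) Let $\delta=2$ and $\mathcal G\supseteq\mathcal G_0$. The density of $K$ is proportional to $e^{-\operatorname{tr}(DK)/2}$ on $P_{\mathcal G}$. Since $K^0\in P_{\mathcal G}$, the event $\{\rho>x\}$ is the translate $xK^0+P_{\mathcal G}$. Its probability is $e^{-x\operatorname{tr}(DK^0)/2}$, which does not depend on $\mathcal G$. So all such graphs have the same $\tau_{\mathcal G}$, and (4) gives consistency.

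For the converse, it suffices to find $D$, a matrix $K^0$ with decomposable graph $\mathcal G'$, and a graph $\mathcal G$ as in (13), such that $\int\rho\,dH_{\mathcal G}>\int\rho\,dH_{\mathcal G'}$. Indeed, replacing $K^0$ by $aK^0$ gives $a\tau=\mathbb E\min\{\rho,a/2\}\to\mathbb E\rho$ as $a\to\infty$. Hence $\tau_{\mathcal G}>\tau_{\mathcal G'}$ for large $a$, and (13) is negative for large $\nu$.

*Suppose $\delta<2$.* Take $p=2$ and $K^0=I$. Let $D$ have unit diagonal, and let its off-diagonal entry tend to 1. On the complete graph, $\rho$ converges in law to $\chi^2_\delta/2$, so the lower limit of its mean is at least $\delta/2$. On the empty graph, $\rho$ is the minimum of two independent $\chi^2_\delta$ variables. Its mean is $2\delta\,\mathbb E\min\{B,1-B\}$, where $B\sim\mathrm{Beta}(\delta/2,\delta/2)$. This is less than $\delta/2$, since $\min\{B,1-B\}$ has a strictly decreasing density on $(0,1/2)$.

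*Suppose $\delta>2$.* Take the graphs of part (i). Let $D$ have unit diagonal, with $D_{13}=0$ and $D_{12}=D_{23}=r$, where $r^2<1/2$. For the moment let $K^0=\operatorname{diag}(1,0,\epsilon)$, with $1/\rho$ still the largest eigenvalue of $\Sigma K^0$. Then
$$1/\rho=\Sigma_{11}+\epsilon\Sigma_{13}^2/\Sigma_{11}+o(\epsilon),\qquad0\le\frac{1/\Sigma_{11}-\rho}\epsilon\le\frac{\Sigma_{33}}{\Sigma_{11}^2}.$$
Each $1/\Sigma_{ii}$ is $\chi^2_\delta$. The last bound is therefore integrable by Hölder's inequality, because $\delta>2$. On either graph,
$$\mathbb E\rho=\delta-\epsilon\,\mathbb E\big[\Sigma_{11}^{-1}(\Sigma_{13}/\Sigma_{11})^2\big]+o(\epsilon).\tag{14}$$

For an edge $\{i,j\}$, the slope $\Sigma_{ij}/\Sigma_{ii}$ is independent of $\Sigma_{ii}$ and has second moment $D_{ij}^2+(1-D_{ij}^2)/(\delta-1)$. On the complete graph, the expectation on the right of (14) is thus $\delta/(\delta-1)$.

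On the path, $\Sigma_{13}/\Sigma_{11}=(\Sigma_{12}/\Sigma_{11})(\Sigma_{23}/\Sigma_{22})$. These two slopes and $\Sigma_{11}$ are mutually independent, since the hyper inverse Wishart law is strong hyper Markov (Dawid and Lauritzen, 1993). As $r^2\to1/2$, the expectation tends to
$$\frac{\delta^3}{4(\delta-1)^2}=\frac\delta{\delta-1}+\frac{\delta(\delta-2)^2}{4(\delta-1)^2}>\frac\delta{\delta-1}.$$
So $\mathbb E\rho$ is larger on the complete graph for suitable $r$ and $\epsilon$. Finally, add to $K^0$ a small positive definite matrix whose graph is the path. Since $\rho\le1/\Sigma_{11}$, dominated convergence preserves the strict inequality. □

### 4.3. Infinite Mixtures

We now let the data come from a draw of the prior. Doob's (1949) argument requires the density to determine the graph. This is not automatic, because infinite location-scale mixtures of Gaussians are not identifiable in general (Teicher, 1960; Nguyen and Nguyen, 2026). We show that the graph can be read from the tails of the density.

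**Theorem 13** ALMOST EVERY MIXTURE. *Let $\sigma=0$ and $\nu>0$. The laws $\Pi_{\mathcal G}$ for distinct decomposable graphs are mutually singular. For $\Pi_{\mathcal G}$-almost every $f$, the posterior probability of $\mathcal G$ tends to one almost surely under sampling from $f$.*

PROOF: The derivatives of $\phi_z$ of order at most two are bounded by $CR(z)^C$. Since $\int\log R\,dH_{\mathcal G}<\infty$, Campbell's criterion gives $\sum\sqrt{w_i}\,R(z_i)^C<\infty$ almost surely. So $F$ can be differentiated twice term by term.

Fix $u\ne v$. Let $x_r=(r,0,\dots,0)$ and $\ell_r=\partial_u\partial_v\log F(x_r)$. This depends only on $F/W$. We show that, as $r\to\infty$,
$$\mathbb P\big(|\ell_r|>e^{-\log^2r}\big)\to\begin{cases}1,&\{u,v\}\in\mathbf E,\\0,&\{u,v\}\notin\mathbf E.\end{cases}\tag{15}$$

The points $y_i=-\log(w_i\phi_{z_i}(x_r))$ form a Poisson process with intensity $\nu Q_r(y)\,dy$. Here $Q_r$ is the distribution function of $-\log\phi_z(x_r)+\zeta$, where $z\sim H_{\mathcal G}$ and $\zeta$ is an independent standard Gumbel variable. We have
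$$-\log\phi_z(x_r)=r^2K_{11}/2+O(rR(z)^3).$$
When $R\le r^{1/10}$ and $|\zeta|\le r$, confining this sum to an interval of length $r$ confines $K_{11}$ to an interval of length $O(r^{-7/10})$. The square of the probability of that interval is at most $\mathbb P(|K_{11}-K'_{11}|\le Cr^{-7/10})$. By Lemma 2, there is $0<\gamma<1$ such that
$$\sup_y\{Q_r(y+r)-Q_r(y)\}\le r^{-\gamma}$$
for large $r$.

Choose $a_r$ with $Q_r(a_r)=2r^{-\gamma}$. Then $Q_r\ge r^{-\gamma}$ on $[a_r-r,a_r]$, and $Q_r\le3r^{-\gamma}$ below $a_r+r$. Also $a_r\le r^3$ eventually, since $Q_r(r^3)\to1$. With probability tending to one, the smallest $y_i$ is therefore at most $r^3$, and all the others exceed it by at least $r^{\gamma/2}$. Call the corresponding atom $(w_*,z_*)$.

With probability tending to one, at most $r^5$ atoms have weight above $e^{-r^4}$. By Lemma 2, for a suitable $C$ and with probability tending to one, all of them have $R\le r^C$ and, if $\{u,v\}\in\mathbf E$, also $|K_{uv}|\ge r^{-C}$. The lighter atoms contribute $O_P(e^{-r^4/2})$ to $F$ and its first two derivatives, by the summability above. In particular, $(w_*,z_*)$ is one of the heavier atoms.

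It follows that $F$ and its first two derivatives at $x_r$ differ from those of $w_*\phi_{z_*}$ by at most $r^Ce^{-r^{\gamma/2}}w_*\phi_{z_*}(x_r)$. Thus, with probability tending to one,
$$\ell_r=-(K_*)_{uv}+O(r^Ce^{-r^{\gamma/2}}).$$
This proves (15).

Choose a sequence of values of $r$ along which the error probabilities in (15) are summable, for all graphs and all pairs $u,v$. By the Borel–Cantelli lemma, $\mathcal G$ is almost surely a measurable function of $f$. This proves mutual singularity. Since the infinite sample determines $f$, martingale convergence gives the statement about the posterior. □

## 5. Applications

In density estimation, the precision of a Dirichlet process is often read as a prior sample size whose effect fades as data accumulate. That reading is unsafe for graph selection. By (13), the precision multiplies a term of order $\log n$ in the log Bayes factor, which is the same order as the penalty for an edge.

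There are two simple ways to obtain consistency at all finite Gaussian mixtures. One may keep $\nu\le2$, which includes the common choice $\nu=1$. Alternatively, one may use any positive discount. Neither change affects the base measures, so the usual clique-by-clique computations for each cluster remain available. If a large precision with no discount is required, the quantities $\tau_{\mathcal G}$ can be estimated by simulation from the base measures at a fitted $f_0$. Equation (13) then shows whether a false edge would be favored at that distribution.

These results hold for fixed dimension and fixed hyperparameters. They cover every finite Gaussian mixture and, for the hyper Dirichlet prior, almost every infinite mixture. They do not identify the selected graph for an arbitrary density. Within the conjugate family, Theorems 10 and 12 place the universal threshold for $\nu$ between 2 and 3, and we have not determined its exact value.
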